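\documentclass[times,5p]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\journal{arxiv.org}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\NP}{\mathcal{NP}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\VaR}{VaR}

\begin{document}
\begin{frontmatter}

\title{Stochastic Dependence, Column Permutations, and\\
  a One-Sided Approximate Birkhoff Theorem\\
  for Sums in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Permuting the entries within the columns of an $m\times d$ matrix is
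  the usual discrete substitute for optimizing over all joint
  distributions with given marginals. Permutations do not reach all
  joint distributions, and optimizing over them is $\NP$-hard. We show
  that for one-sided bounds on sums both defects are confined to
  $\Oh(\log^{16}m)$ rows, whatever the entries and the number of
  columns. For every random vector whose marginals are the empirical
  distributions of the columns, the columns can be permuted so that
  the row sums stochastically dominate the sum of the vector, up to an
  error of $\Oh(m^{-1}\log^{16}m)$ in probability. For integer
  matrices, a randomized algorithm finds in expected polynomial time
  permutations under which all but $\Oh(\log^{16}m)$ rows reach the
  optimal minimal row sum. A recent lower bound for bin packing
  implies that the loss against joint distributions can be a positive
  power of $\log m$. If the sum must equal a given value instead of
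  reaching it, the loss can be $m-1$ rows.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Let $A\in\R^{m\times d}$ with $m\geq2$. An \emph{arrangement} of $A$ is
a matrix $A^\Pi$ obtained by permuting the entries within each column.
Haus~\cite{haus} studies the largest minimal row sum $\beta(A)$ and the
smallest maximal row sum $\gamma(A)$ over all arrangements, and calls
$A$ \emph{completely mixable} if the two agree. He shows that deciding
this is strongly $\NP$-complete already for $d=3$. We will count rows
instead. For a threshold $s\in\R$ put
\begin{equation}
  \label{eq:nu}
  \nu_s(A):=\max_{\Pi}\ \#\Bigl\{i:\sum_{j=1}^dA^\Pi_{ij}\geq s\Bigr\},
\end{equation}
so that $\beta(A)$ is the largest $s$ with $\nu_s(A)=m$. Upper bounds
on row sums are covered by passing to $-A$.

The interest in these quantities comes from risk aggregation. One
knows the distributions of $d$ losses but not their dependence, and
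wants the worst possible tail probability or quantile
(Value-at-Risk) of their sum. Call a random vector $(X_1,\dots,X_d)$ a
\emph{coupling} of $A$ if each $X_j$ is distributed like a uniformly
chosen entry of column $j$. The quantity one really wants is
\begin{equation}
  \label{eq:nustar}
  \nu^*_s(A):=m\cdot\max_{\text{couplings}}\Pr[X_1+\dots+X_d\geq s].
\end{equation}
A uniformly chosen row of an arrangement is a coupling, so
$\nu_s\leq\nu_s^*$. The rearrangement algorithm used in
practice~\cite{pr,epr-var} searches among arrangements only, and does
so heuristically; see~\cite{wang} for a survey. This leaves two
questions. How much is lost by the restriction to arrangements? And how
close to the optimum can one get in polynomial time? For events other
than tails, almost everything can be lost.

\begin{example}\label{ex:stars}
  Let $m\geq3$ and split the edges of the complete graph $K_{2m}$ into
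  $d=2m-1$ perfect matchings. Let $W$ be the space of edge weights that
  sum to zero at every vertex. A point of $W$ defines an $m\times d$
  matrix whose columns are the matchings. The star of a uniformly
  chosen vertex gives a coupling with constant sum $0$.

  Suppose a set $F$ has one edge in each matching, and its weight
  vanishes on all of $W$. Then $1_F(uv)=f(u)+f(v)$ for some function
  $f$ on the vertices, and summing over a matching gives $\sum f=1$.
  Take $uv\in F$. On the other $2m-2\geq4$ vertices $f$ has total $0$
  and nonnegative pairwise sums, so it vanishes there. Hence $F$ is the
  star of $u$ or of $v$. For a generic point of $W$, therefore, only
  the stars can be rows with sum $0$. Any two stars share an edge, so
  every arrangement has at most one such row.
\end{example}

In this paper we show that tail events behave quite differently. There
is an absolute constant $C$ such that for every real matrix and every
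threshold
\begin{equation}
  \label{eq:main}
  \nu_s(A)\geq\nu_s^*(A)-C\log^{16}\bigl(2+\nu_s^*(A)\bigr).
\end{equation}
The threshold is not relaxed, and the loss depends neither on $d$ nor on
the size or sign of the entries. For rational data such an arrangement
can be found in expected polynomial time (Theorem~\ref{thm:main}).
It follows that a single arrangement dominates the sum of a given
coupling at all thresholds at once, up to $\Oh(m^{-1}\log^{16}m)$ in
probability (Theorem~\ref{thm:dominance}). So arrangements give the
sharp Value-at-Risk bounds up to a shift of this size in the confidence
level. Likewise, $\beta$ and $\gamma$ of an integer matrix can be
attained efficiently in all but $\Oh(\log^{16}m)$ rows. Finally,
we extend~\eqref{eq:main} to the maximum of $P$ additive functions, at
the cost of a factor $P$ in the loss (Theorem~\ref{thm:types}).

These bounds are asymptotic. The exponent $16$ is not optimized, but it
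cannot be replaced by one below $1/2$
(Proposition~\ref{prop:lower}). The marginals are always the discrete
distributions given by the columns; the error made in discretizing
continuous marginals is a separate matter that we do not treat.

\section{The fractional problem}
\label{sec:fractional}

For two columns Birkhoff's theorem says that every coupling is a
mixture of arrangements, and so $\nu_s=\nu^*_s$. Birkhoff's theorem
fails for three marginals; see, e.g., \cite{friesecke}. Approximation
algorithms for more columns relax the row sums. For nonnegative $A$,
Coffman and Yannakakis~\cite{cy} approximate $\gamma(A)$ within a factor
$3/2$, and Haus~\cite{haus} gives an approximation scheme for fixed $d$.
Schemes for arbitrary $d$ were found later, under the name of scheduling
with bag constraints~\cite{dw,gjk}.

Relaxing the number of rows is the point of view of bin packing, where
the additive gap is $\Oh(\log^2\mathrm{OPT})$ by Karmarkar and
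Karp~\cite{kk} and $\Oh(\log\mathrm{OPT})$ by Hoberg and
Rothvoss~\cite{hr}. The discrepancy method of Eisenbrand,
P\'alv\"olgyi and Rothvoss~\cite{epr}, applied column by column, gives
$\nu^*_s-\nu_s=\Oh(d^2\log(md))$, which says nothing for $d\geq\sqrt m$.
If each column has one positive entry and is zero otherwise,
\eqref{eq:nu} is bin covering, which has an asymptotic approximation
scheme~\cite{js}. We know of no earlier bound $\nu^*_s-\nu_s=o(m)$ for
general matrices that is uniform in $d$.

The closest result with many columns is due to Doron-Arad, Kulik and
Shachnai~\cite{dks}. For bin packing with a bounded number of items from
each group in a bin, they obtain the additive error
$\Oh(\mathrm{OPT}/(\log\log\mathrm{OPT})^{1/17})$. In packing, the
items lost by rounding go into extra bins and are paid for by their
total size. In~\eqref{eq:nu} any lost entry may ruin its row, and there
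is no given scale for the entries, since constants can be added to the
columns and the threshold. Section~\ref{sec:halving} replaces the size
argument by a reserve built from order statistics of the columns.

Throughout, $\log$ has base $2$, $[d]=\{1,\dots,d\}$, and implied
constants are absolute. Claims about running time refer to rational
input.

\begin{definition}
  A \emph{cell} is a position of $A$. A \emph{block} on $J\subseteq[d]$
  consists of one cell from each column in $J$, and a \emph{pattern} is
  a block on $[d]$. We write $r_j$ for the entry of the pattern $r$ in
  column $j$, and $r(J)=\sum_{j\in J}r_j$; the same notation is used
  for vectors. The pattern is \emph{good} if $r([d])\geq s$. A list of
  patterns, repetitions allowed, has \emph{load} $q$ if no cell is used
  more than $q$ times.
\end{definition}

These notions also make sense if the columns have different lengths,
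and we allow this in Sections~\ref{sec:columns}--\ref{sec:halving}.
Disjoint patterns can be completed to an arrangement, so $\nu_s(A)$ is
the largest number of disjoint good patterns.

\begin{observation}\label{obs:lp}
  $\nu^*_s(A)$ is the maximum of $\sum_rx_r$ over nonnegative weights
  on the good patterns that put total weight at most $1$ on every cell.
\end{observation}
\begin{proof}
  Choosing at random among equal entries turns a coupling into a random
  pattern that uses each cell with probability $1/m$. Take
  $x_r=m\Pr[r]$ for good $r$. Conversely, given $x$, draw $r$ with
  probability $x_r/m$. With the remaining probability draw a cell from
  each column in proportion to its unused capacity.
\end{proof}

Some loss in~\eqref{eq:main} is unavoidable. We use
\cite[Theorem~1]{slot}: for every large $n$ there are $n$ item sizes in
$(\frac14,\frac12)$ for which the configuration linear program of bin
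packing, without repeated items, has value $n/3$, while an optimal
packing has $n/3+(\frac14+o(1))\sqrt{\ln n/\ln\ln n}$ bins. Nothing
but the next proposition depends on this result.

\begin{proposition}\label{prop:lower}
  For every large $m$ there is $A\in\R^{m\times3m}$ with $\nu^*_2(A)=m$
  and $m-\nu_2(A)=\Omega(\sqrt{\log m/\log\log m})$.
\end{proposition}
\begin{proof}
  Take such sizes $a_1,\dots,a_{3m}$, and let column $j$ consist of
  $1-a_j$ and $m-1$ zeros. A fractional packing of value $m$ uses only
  triples and covers each item exactly once. A triple fits into a bin
  if and only if its entries in $A$ sum to at least $2$. A random
  triple from the fractional packing thus shows $\nu_2^*(A)=m$.

  Suppose an arrangement has $m-k$ good rows. Each has at least three
  nonzero entries. If $t$ of them have exactly three, then
  $3t+4(m-k-t)\leq3m$, so $t\geq m-4k$. Packing these $t$ triples, and
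  the other items in pairs, takes at most $m+2k+1$ bins.
\end{proof}

We start from an almost optimal fractional solution with a small
denominator, obtained by the multiplicative weights method of Garg and
K\"onemann~\cite{gk}.

\begin{lemma}\label{lem:list}
  Let $Q$ be the least power of two with $Q\geq8m^2\ln(md)$. There is a
  list of at least $Q(\nu^*_s(A)-1)$ good patterns with load $Q$. It can
  be computed in polynomial time.
\end{lemma}
\begin{proof}
  Assume $\nu^*=\nu^*_s(A)>0$ and put $\eta=1/(2m)$. Start with the
  empty list, and give a cell that has been used $l$ times the price
  $(1+\eta)^l$. Keep appending a good pattern whose price is within a
  factor $1+\eta$ of the minimum, until some cell has been used $Q$
  times. This takes $n\leq mQ$ steps.

  Let $\Phi$ be the total price of all cells. By
  Observation~\ref{obs:lp} some good pattern costs at most
  $\Phi/\nu^*$, so a step multiplies $\Phi$ by at most
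  $1+\eta(1+\eta)/\nu^*$. Hence
  $$Q\ln(1+\eta)\leq\ln(md)+n\eta(1+\eta)/\nu^*.$$
  As $\ln(1+\eta)\geq\eta-\eta^2/2$ and $\ln(md)\leq Q\eta^2/2$, we get
  $n/Q\geq(1-2\eta)\nu^*\geq\nu^*-1$.

  To carry out a step, guess the highest price $p$ of a cell in a
  cheapest good pattern. Ignore dearer cells and round the other prices
  down to multiples of $\eta p/d$. Dynamic programming over the columns
  finds the largest sum of entries for each of the $\Oh(d^2/\eta)$
  rounded total prices. Take the least total at which this sum
  reaches~$s$.
\end{proof}

We will halve the load repeatedly, as in the bit-by-bit rounding of
Lov\'asz, Spencer and Vesztergombi~\cite{lsv}. The essential case is
load~$2$.

\section{Matrices with many columns}
\label{sec:columns}

We first remove the dependence on $d$. A few patterns are given up and
lend some of their entries to the others. The resulting slack lets us
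merge all but polynomially many columns into one.

\begin{lemma}\label{lem:columns}
  Given a list of $n\geq2$ good patterns with load $2$, one can
  construct in polynomial time a new instance with at most $3n^3$
  columns, and in it a list of between $n-2\log(2n)$ and $n$ good
  patterns with load $2$. Disjoint good patterns of the new instance
  give equally many of the old one.
\end{lemma}
\begin{proof}
  We may assume $d>3n^3$. Let $\sigma(r,r')$ be the $n^2$-th largest of
  the numbers $\max\{r'_j-r_j,0\}$, $j\in[d]$. Say that $r'$
  \emph{beats} $r$ if $\sigma(r,r')\geq\sigma(r',r)$. In any set of
  patterns, one beats at least half of the others. Choosing greedily,
  we find at most $\log(2n)$ \emph{donors} such that every other
  pattern $r$ is beaten by a donor $r^*$. Put $\sigma_r=\sigma(r,r^*)$.
  Then
  $$E_r=\{j:|r_j-r^*_j|>\sigma_r\}$$
  has fewer than $2n^2$ elements. If $\sigma_r>0$, at least $n^2$
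  columns satisfy $r_j^*-r_j\geq\sigma_r$. Choose a set $G_r$ of $n$ of
  them, disjoint from the sets chosen before. If $\sigma_r=0$, let
  $G_r=\emptyset$.

  Remove the donors, and give each remaining $r$ the cells of $r^*$ in
  the columns $G_r$. The load is still $2$, and the sum of $r$ is now at
  least $s+n\sigma_r$. Let $B$ consist of the columns outside all $E_r$
  and $G_r$. The pattern $r$ stays good if its cells in $B$ are replaced
  by any block of sum at least
  $$\rho(r)=r(B)-n\sigma_r.$$

  For each donor, sort the patterns assigned to it as $r^1,r^2,\dots$
  by decreasing $\rho$, and form the pairs $(r^1,r^2)$,
  $(r^3,r^4)$, and so on. For a column $j\in B$ consider the multigraph
  on its cells in which each pair joins its two cells. The degrees are
  at most $2$, so we can orient the edges with all heads distinct and
  all tails distinct. Choosing in each column either the heads or the
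  tails gives disjoint blocks on $B$, one for each pair.

  Relax this choice to $\xi\in[0,1]^B$. The sum of each block is an
  affine function of $\xi$, and at $\xi=(\frac12,\dots,\frac12)$ the
  pair $(r,r')$ receives $\frac12(r(B)+r'(B))$. Fixing these at most
  $n/2$ sums defines a polytope, whose vertices have at most $n/2$
  fractional coordinates. Take a vertex and round it arbitrarily. Since
  $r$ and $r'$ have the same donor,
  $|r_j-r'_j|\leq\sigma_r+\sigma_{r'}$ on $B$. The block of $(r,r')$
  therefore has sum at least $\frac12(\rho(r)+\rho(r'))$.

  Replace the columns in $B$ by one column whose cells are these
  blocks. Give the block of $(r^{2i-1},r^{2i})$ to $r^{2i}$ and, if it
  exists, to $r^{2i+1}$. Discard $r^1$. The remaining patterns are good
  and have load $2$. We have lost at most two patterns per donor, and
  at most $n(2n^2+n)+1\leq3n^3$ columns remain.
\end{proof}

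\section{Rounding}
\label{sec:rounding}

For $y\in\R^p$ let $\|y\|$ be the largest absolute value of a sum of
consecutive coordinates of $y$. This is a norm, and
$\|y\|\leq\|y\|_1$. Our first lemma is a multiple-choice form of the
bound for monotone matrices in~\cite[Theorem~8]{epr}. It is proved by
iterated rounding in the manner of Beck and Fiala~\cite{bf}.

\begin{lemma}\label{lem:intervals}
  Let $Y_1,\dots,Y_n$ be random vectors in $\R^p$, each with finitely
  many outcomes, all of $\ell_1$-norm at most $t$. One can choose in
  polynomial time an outcome $y_i$ of positive probability for each
  $Y_i$ such that
  $$\Bigl\|\sum_i(y_i-\E Y_i)\Bigr\|\leq32\,t\log(2n).$$
\end{lemma}
\begin{proof}
  Call $Y_i$ open if it has more than one outcome of positive
  probability, and suppose that $n'\geq4$ vectors are open. The
  \emph{mass} of a coordinate $c$ is the sum of $\E|Y_{ic}|$ over the
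  open $Y_i$. Scan the coordinates in order, and mark the current one
  whenever the mass collected since the last mark exceeds $8t$. There
  are at most $n'/8$ marks, and each run of unmarked coordinates has
  mass at most $8t$.

  Now vary the distributions of the open vectors without enlarging
  their supports. Keep the mass of every run fixed, and also every
  prefix sum of $\sum_i\E Y_i$ that ends at a mark. These are at most
  $n'/4+1\leq n'/2$ linear equations in the probabilities, besides the
  $n'$ normalizations. At a vertex of the resulting polytope at most
  $n'/2$ vectors are open. Passing to it changes every prefix sum by at
  most $16t$, and so changes $\sum_i\E Y_i$ by at most $32t$ in norm.

  After at most $\log n$ rounds at most three vectors are open, and
  fixing them arbitrarily costs at most $6t$. The coefficients of the
  equations are sums of coordinates of outcomes, or of their absolute
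  values. So each round adds only polynomially many bits to the common
  denominator of the probabilities.
\end{proof}

We also need to respect the capacities of the cells exactly. This is
possible if little weight lies on objects with several cells.

\begin{lemma}\label{lem:objects}
  Let $L\geq1$ be an integer. Suppose each of $K$ objects $e$ has a set
  $I(e)$ of at most $L$ cells, a weight $x_e\in[0,1]$, and a vector
  $b_e$ with $\|b_e\|_1\leq t$. Call $e$ \emph{large} if
  $|I(e)|\geq2$. Assume that
  \begin{enumerate}
  \item[(i)] the objects containing any one cell have total weight at
    most $1$, and at most $2L$ of them are large;
  \item[(ii)] every large object has weight at most $1/(8L^2)$.
  \end{enumerate}
  Then one can find in polynomial time a set $\mathcal S$ of objects
  with pairwise disjoint cell sets such that
  $$\Bigl\|\sum_{e\in\mathcal S}b_e-\sum_ex_eb_e\Bigr\|
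  =\Oh\bigl(L^5t\log(2LK)\bigr).$$
\end{lemma}
\begin{proof}
  For each of the at most $LK$ cells $i$ that occur, let $c_i<1$ be the
  weight of the large objects containing it. Let $Y_i$ equal $b_e$ with
  probability $x_e/(1-c_i)$, for each $e$ with $I(e)=\{i\}$, and $0$
  with the remaining probability. For an object without cells let $Y_e$
  equal $b_e$ with probability $x_e$, and $0$ otherwise. For large $e$
  put $b'_e=b_e-\sum_{i\in I(e)}\E Y_i$, so that
  $\|b'_e\|_1\leq t':=(L+1)t$. Then
  \begin{equation}
    \label{eq:split}
    \sum_ex_eb_e=\sum_{e\text{ large}}x_eb'_e+\sum_i\E Y_i
    +\sum_{I(e)=\emptyset}\E Y_e.
  \end{equation}

  We first round the large objects. Call two of them adjacent if they
  share a cell. The degrees are at most $D=2L^2$. Colour the large
  objects greedily with $D^2+1$ colours so that objects at distance one
  or two get different colours. We process the colours in turn, keeping
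  a set $\mathcal M$ of accepted objects and current weights $x_f$ on
  the unprocessed ones, and we track the vector
  $$V=\sum_{e\in\mathcal M}b'_e+\sum_{f\text{ unprocessed}}x_fb'_f.$$
  For $e$ of the current colour let $N(e)$ be the set of its
  unprocessed neighbours. The sets $N(e)\cup\{e\}$ are pairwise
  disjoint. Consider the following random step. With probability $x_e$,
  accept $e$ and set the weights in $N(e)$ to zero. Otherwise reject
  $e$ and divide those weights by $1-x_e$. This step preserves in
  expectation the contribution of $N(e)\cup\{e\}$ to $V$.

  The weights start at most $1/(4D)$, and each is increased at most $D$
  times. Since $(1-\frac1{2D})^D\geq\frac12$, they stay at most
  $1/(2D)$ by induction. So the contribution of $N(e)\cup\{e\}$ has
  $\ell_1$-norm at most $t'$ in either outcome. By
  Lemma~\ref{lem:intervals} we can choose outcomes for the whole colour
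  that change $V$ by $\Oh(t'\log(2K))$ in norm. To keep the numbers
  short, we then round the remaining weights down to multiples of
  $1/K$, at a cost of at most $t'$. An object of weight zero is never
  accepted, so the objects in $\mathcal M$ are disjoint.

  At the end $\sum_{e\in\mathcal M}b'_e$ is within
  $\Oh(D^2t'\log(2K))$ of the first sum on the right
  of~\eqref{eq:split}. Substituting it there gives
  $\sum_{e\in\mathcal M}b_e$ and cancels the terms $\E Y_i$ of the cells
  covered by $\mathcal M$. Apply Lemma~\ref{lem:intervals} to the other
  $Y_i$ and to the $Y_e$, and add the chosen objects to $\mathcal M$.
\end{proof}

\section{The halving algorithm}
\label{sec:halving}

A list with load $2$ is a fractional solution with all weights
$\frac12$. We cut its patterns into small pieces along random binary
trees on the columns, round the pieces, and put them together again.
Random splitting is familiar from colour-coding~\cite{ayz}, and partial
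sums are recombined by rank along a tree in~\cite{ahm}.

A block can be replaced by any block on the same columns whose sum is
at least as large. At each node of a tree we therefore need only a
one-dimensional balance between supply and demand. Rounding disturbs
this balance slightly at every node, and there are far too many nodes to
give up a row for each defect. We fill the defects from a reserve that
serves all nodes of one depth at once. A pattern is cut only at nodes
where the reserve can replace it.

Consider a list of at most $N$ good patterns with load $2$ on $d\leq N$
columns, where $N$ is large. Put
\begin{gather*}
  h=3\lceil\log N\rceil,\qquad L=2h,\qquad T=4L^2,\\
  \eps=\frac1{12L^2},\qquad\theta=\frac{\eps}{16L^2},\qquad
  \Delta=C_1L^8,\qquad M_0=\frac{8hT\Delta}{\theta},
\end{gather*}
where the integer $C_1$ is an absolute constant fixed below. Note that
$M_0=\Oh(L^{15})$.

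For $g\geq0$ let $\varphi_g(x)=0$ if $x\leq0$, and
$\varphi_g(x)=x/\max\{x,g\}$ if $x>0$. This number lies in $[0,1]$, is
continuous and nonincreasing in $g$, and tends to $0$ as $g\to\infty$.
Moreover
\begin{equation}
  \label{eq:phi}
  x\leq g\varphi_g(x)\text{ if }x\leq g,\qquad
  x\geq g\varphi_g(x)\text{ if }x\geq0.
\end{equation}
The next lemma provides the material for the reserve.

\begin{lemma}\label{lem:classes}
  All but fewer than $M_0$ patterns can be partitioned into at most $h$
  \emph{classes}. Each class lies in a \emph{pool} of $M\geq M_0$
  patterns, and each pool is at most half as large as the previous one.
  With each class come a vector $z\in\R^d$, numbers
  $g_1\geq\dots\geq g_h\geq0$, and subsets $U_1,\dots,U_d$ of its pool
  of size $u=\lceil\theta M\rceil$. Writing
  $$f_{\ell j}(r)=\varphi_{g_\ell}(r_j-z_j),\qquad
  w_{\ell j}=\frac1u\sum_{r\in U_j}f_{\ell j}(r),$$
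  we have for all $\ell\in[h]$:
  \begin{enumerate}
  \item[(i)] $r_j\geq z_j$ for all $j$ and all $r\in U_j$;
  \item[(ii)] $\sum_jf_{\ell j}(r)\leq\eps2^\ell$ for all $r$ in the class;
  \item[(iii)] $\sum_jw_{\ell j}\geq8L\,2^\ell$ if $g_\ell>0$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  The first pool is the whole list, and we stop when fewer than $M_0$
  patterns remain. Given a pool of size $M\geq M_0$, let $U_j$ consist
  of $u$ of its patterns with the largest entries in column $j$, and
  let $z_j$ be the least of these entries. This gives~(i).

  For $r$ in the pool let $g_\ell(r)$ be the least $g\geq0$ with
  $\sum_j\varphi_g(r_j-z_j)\leq\eps2^\ell$. By continuity, equality
  holds if $g_\ell(r)>0$. Let $g_\ell$ be the
  $\lceil M/(2h)\rceil$-th largest of the numbers $g_\ell(r)$; it is
  nonincreasing in $\ell$. The class consists of the $r$ with
  $g_\ell(r)\leq g_\ell$ for all $\ell$, which gives~(ii). Fewer than
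  $M/2$ patterns are left, and they form the next pool.

  If $g_\ell>0$, at least $M/(2h)$ patterns of the pool have
  $g_\ell(r)\geq g_\ell$ and hence
  $\sum_jf_{\ell j}(r)\geq\eps2^\ell$. Within the pool $f_{\ell j}$
  vanishes outside $U_j$, and $u\leq2\theta M$. Therefore
  $\sum_jw_{\ell j}\geq\eps2^\ell/(4h\theta)=8L\,2^\ell$.
\end{proof}

For a pattern $r$ in a class, and with the data of that class, put
$$H_\ell(r)=\{j:r_j-z_j>g_\ell\}.$$
These sets increase with $\ell$, and $|H_\ell(r)|\leq\eps2^\ell$
by~(ii).

\begin{definition}
  A \emph{tree} assigns a \emph{code} in $\{0,1\}^h$ to each column.
  Its nodes of depth $\ell\in\{0,\dots,h\}$ are all binary words of
  length $\ell$, and $J_v$ is the possibly empty set of columns whose
  code starts with $v$.

  Let $r$ belong to a class. A node $v$ of depth $\ell\geq1$ is
  \emph{bound} for $r$ if $J_v$ meets $H_\ell(r)$. All other nodes,
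  including the root, are \emph{free}. Separating every free node from
  its parent splits the tree into the \emph{pieces} of $r$. The top node
  of a piece is its \emph{head}, and the free nodes whose parent lies
  in the piece are its \emph{sockets}. The \emph{value} of a head or
  socket $v$ is $r(J_v)$. The \emph{cells} of a piece are the cells of
  $r$ in the columns whose codes belong to the piece.
\end{definition}

If $v$ is bound because of $j\in H_\ell(r)$, then every node on the
path from $v$ down to the code of $j$ is bound. This path thus lies in
one piece.

\begin{lemma}\label{lem:trees}
  Choose $T$ trees with independent uniform codes. With probability
  $1-o(1)$ as $N\to\infty$, the following hold for every class and
  every pattern $r$ in it.
  \begin{enumerate}
  \item[(a)] $\sum_{j\in J_v}f_{\ell j}(r)\leq L$ for every node $v$ of
    depth $\ell\geq1$ in every tree.
  \item[(b)] $\sum_{j\in J_v}w_{\ell j}\geq4L$ for every such node with
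    $g_\ell>0$.
  \item[(c)] Every piece of $r$ has at most $L$ cells.
  \item[(d)] Each cell of $r$ shares its piece with another cell in at
    most $L$ of the trees.
  \end{enumerate}
\end{lemma}
\begin{proof}
  With probability at least $1-TN^22^{-h}=1-o(1)$ the codes within each
  tree are distinct. We exclude $\Oh(TN2^h)$ further events, each of
  probability at most $2^{-L}=2^{-2h}$. This suffices since
  $2^h\geq N^3$.

  A sum $Z$ of independent $[0,1]$-valued variables with mean $\mu$
  satisfies the Chernoff bounds $\Pr[Z\geq L]\leq2^{-L}$ for
  $L\geq6\mu$, and $\Pr[Z\leq\mu/2]\leq e^{-\mu/8}$. The sum in~(a) has
  mean at most $\eps$, and the sum in~(b) has mean at least $8L$. This
  settles (a) and~(b).

  For~(c), fix $r$, a tree and a node $v$, and suppose $v$ is the head
  of a piece with more than $L$ cells. With distinct codes, $v$ is not
  a leaf. Every column $j$ of the piece then lies in $H_h(r)$. Let
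  $\lambda(j)$ be the least $\ell$ with $j\in H_\ell(r)$. As $v$ is
  free, $\lambda(j)$ exceeds the depth of $v$. So the prefix $v'$ of
  length $\lambda(j)-1$ of the code of $j$ lies in the piece. If $v'=v$,
  link $j$ to $v$. Otherwise $v'$ is bound because of some column $j'$
  with $\lambda(j')<\lambda(j)$. This column belongs to the piece, and
  we link $j$ to $j'$.

  The links form an arborescence rooted at $v$, which contains one on
  $v$ and exactly $L$ columns. Each link prescribes the first
  $\lambda(j)-1$ bits of the code of $j$. Revealing the codes from the
  root outwards, we see that a given labelled arborescence occurs with
  probability at most $\prod_j2^{1-\lambda(j)}$. There are at most
  $4^L$ shapes, and
  $$\sum_{j\in H_h(r)}2^{1-\lambda(j)}
  \leq\sum_{\ell=1}^h2^{1-\ell}|H_\ell(r)|\leq2h\eps.$$
  The total probability is at most $(8h\eps)^L\leq2^{-L}$.

  For~(d), fix $r$ and $j$. If the piece containing the code of $j$
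  contains another code, then both children of the last common ancestor
  of these two codes are bound. So for some $\ell$ the code of a column
  in $H_\ell(r)$ first differs from that of $j$ in bit $\ell$. In one
  tree this has probability at most
  $\sum_\ell2^{-\ell}|H_\ell(r)|\leq h\eps$. The trees are independent
  and $Th\eps=L/6$, so the Chernoff bound applies.
\end{proof}

\begin{proposition}\label{prop:halving}
  From a list of $n$ good patterns with load $2$ one can obtain, in
  expected polynomial time, at least $n/2-\Oh(\log^{16}(2+n))$ disjoint
  good patterns.
\end{proposition}
\begin{proof}
  We may assume that $n$ is large. By Lemma~\ref{lem:columns} we may
  work in the setting of this section with $N=3n^3$, at a cost of
  $\Oh(\log n)$ patterns. Form the classes, and sample $T$ trees until
  (a)--(d) hold.

  \emph{Objects.} There are two kinds. For each class, each
  $\ell\in[h]$, each tree $\tau$, each column $j$ and each $r\in U_j$
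  there is a \emph{spare}. It has weight $2\Delta/u$, and its only cell
  is that of $r$ in column $j$. Let $y_r$ be the sum of
  $2hT\Delta/(\theta M)$ over the pools containing $r$. The spares taken
  from $r$ in any one column have total weight at most $y_r$. As the
  pools shrink geometrically and there are at most $h$ of them,
  \begin{equation}
    \label{eq:tax}
    y_r\leq\frac{4hT\Delta}{\theta M_0}=\frac12,\qquad
    \sum_ry_r\leq\frac{hM_0}4.
  \end{equation}
  The other objects are the pieces, in all $T$ trees, of all patterns
  $r$ that belong to a class. A piece of $r$ has weight
  $(\frac12-y_r)/T\leq1/(8L^2)$. Each pattern contributes total weight
  at most $\frac12$ to each of its cells. Together with (c) and~(d),
  this verifies the conditions of Lemma~\ref{lem:objects} on cells and
  weights.

  \emph{Vectors.} We use three groups of coordinates.
  \begin{enumerate}
  \item For each tree $\tau$ and each node $v$ other than the root
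    there are consecutive coordinates, one for each value $r(J_v)$ that
    occurs, in increasing order. A piece in $\tau$ has the entry $+1$ at
    the value of its head, if that is $v$, and $-1$ at the value of its
    socket $v$, if it has one.
  \item There is one coordinate in which every piece headed by a root
    has the entry $1$.
  \item For each class, each $\ell$ and each $\tau$ there is one
    coordinate for every column and one for every node of depth $\ell$.
    The corresponding spare taken from $r$ in column $j$ has the entry
    $1$ at $j$, and $f_{\ell j}(r)$ at the node $v$ with $j\in J_v$.
  \end{enumerate}
  All other entries are zero. Every node of a piece other than its head
  lies above the code of one of its at most $L$ cells. So a piece has at
  most $hL+1$ nodes and at most $hL+2$ sockets, and all vectors have
  $\ell_1$-norm at most $L^2$. There are $N^{\Oh(1)}$ objects, whatever
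  the value of $C_1$. The error in Lemma~\ref{lem:objects} is therefore
  $\Oh(L^8)$, and we fix $C_1$ so that it is at most $\Delta$. From now
  on we consider only the objects selected by that lemma. They have
  disjoint cell sets.

  \emph{The reserve.} Fix a class, a tree $\tau$, and a node $v$ of
  depth $\ell\geq1$. We claim that the spares of this class, this
  $\ell$ and this $\tau$ contain $\Delta$ disjoint blocks on $J_v$,
  each of sum at least
  \begin{equation}
    \label{eq:reserve}
    z(J_v)+Lg_\ell.
  \end{equation}
  In each column these spares had total weight $2\Delta$, so between
  $\Delta$ and $3\Delta$ of them were selected. Keep the $\Delta$
  largest. Their entries are at least $z_j$, which proves the claim if
  $g_\ell=0$.

  If $g_\ell>0$, call $f_{\ell j}(r)$ the \emph{excess} of a spare.
  By~(b) the selected spares in $J_v$ have total excess at least
  $8L\Delta-\Delta$. Those we kept have at least a third of this, hence
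  at least $(L+1)\Delta$. Distribute them over $\Delta$ blocks column by
  column, ordering each new column oppositely to the excess accumulated
  so far. As each excess lies in $[0,1]$, the totals of two blocks
  never differ by more than $1$. Each block thus gets excess at least
  $L$, and~\eqref{eq:phi} proves the claim.

  On the other hand, let $v$ be free for a pattern $r$ of this class.
  Then $r_j-z_j\leq g_\ell$ on $J_v$. By~\eqref{eq:phi} and~(a), the
  value $r(J_v)$ is at most~\eqref{eq:reserve}. So these blocks can fill
  any socket at $v$ that comes from this class.

  \emph{Assembly.} Fix a tree and a node $v$ other than the root. A
  pattern for which $v$ is free has one piece with head $v$ and one with
  socket $v$, of the same value and weight. So the weighted sum of all
  vectors vanished in the first group of coordinates. For every real
  $a$, the number of selected sockets at $v$ of value at least $a$
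  therefore exceeds the number of selected heads at $v$ of value at
  least $a$ by at most $\Delta$. In other words, the $(i+\Delta)$-th
  largest socket, if it exists, has value at most that of the $i$-th
  largest head. Plug the piece with that head into that socket. Fill
  each of the at most $\Delta$ remaining sockets with its own reserve
  block from its class.

  By induction from the leaves, each selected piece with head $v$ now
  expands to a block on $J_v$ whose sum is at least the value of its
  head. The pieces headed by roots expand to good patterns. These are
  disjoint, because each piece and each reserve block fills at most one
  socket. By the second group of coordinates and~\eqref{eq:tax}, their
  number is at least half the length of the list minus
  $$\frac{M_0}2+\frac{hM_0}4+\Delta=\Oh(L^{16}).$$

  The trees have $\Oh(N^3)$ nodes, and the $g_\ell$ are rationals of
  polynomial length. So all steps, including the test of (a)--(d), take
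  polynomial time. The expected number of samples is $1+o(1)$.
\end{proof}

\section{The distribution of the row sums}
\label{sec:results}

\begin{theorem}\label{thm:main}
  There is an absolute constant $C$ such that every
  $A\in\R^{m\times d}$ has, for every $s\in\R$, an arrangement with at
  least
  $$\nu^*_s(A)-C\log^{16}\bigl(2+\nu^*_s(A)\bigr)$$
  rows of sum at least $s$. For rational $A$ and $s$, a randomized
  algorithm that never errs finds one in expected polynomial time.
\end{theorem}
\begin{proof}
  Write $\nu^*=\nu^*_s(A)$. Lemma~\ref{lem:list} gives a list of
  $n_q\geq2^q(\nu^*-1)$ good patterns with load $Q=2^q$. Suppose we have
  $n_i$ good patterns with load $2^i$, where $i\geq1$. By
  Observation~\ref{obs:lp}, $n_i\leq2^i\nu^*$, and so
  $\log(2+n_i)\leq(i+1)\log(2+\nu^*)$.

  Replace each cell by $2^{i-1}$ copies, and distribute its uses so that
  each copy is used at most twice. Proposition~\ref{prop:halving} then
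  yields a list with load $2^{i-1}$ in $A$, of length
  $$n_{i-1}\geq n_i/2-\Oh\bigl((i+1)^{16}\log^{16}(2+\nu^*)\bigr).$$
  Divide by $2^{i-1}$ and sum over $i=1,\dots,q$. Since
  $\sum_i2^{1-i}(i+1)^{16}$ converges,
  $n_0\geq\nu^*-\Oh(\log^{16}(2+\nu^*))$. The last list consists of
  disjoint patterns. As $Q$ is polynomial in $m$ and $d$, so is the size
  of every instance used.
\end{proof}

From now on put $k=C\log^{16}(2+m)$ and $\delta=(k+1)/m$. The
computational hardness of $\beta$ and $\gamma$ concerns only $k$ rows.

\begin{corollary}\label{cor:beta}
  For $A\in\Z^{m\times d}$ one can find in expected polynomial time an
  arrangement in which all but at most $k$ row sums are at least
  $\beta(A)$, and another in which all but at most $k$ row sums are at
  most $\gamma(A)$.
\end{corollary}
\begin{proof}
  Call a run of the algorithm with threshold $s$ successful if it
  returns at least $m-k$ good rows. Every run with $s\leq\beta(A)$ is
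  successful. Use bisection on the integers between the sum of the
  column minima and the sum of the column maxima. It ends with a
  successful $s$ such that the run for $s+1$ failed or $s$ is the upper
  end. In both cases $s\geq\beta(A)$. For the second claim use
  $\gamma(A)=-\beta(-A)$.
\end{proof}

Since the number of columns is free, one more column lets us treat all
thresholds at once. Let $F_\Pi(t)$ be the fraction of rows of $A^\Pi$
whose sum is at most $t$.

\begin{theorem}\label{thm:dominance}
  Let $(X_1,\dots,X_d)$ be any coupling of $A\in\R^{m\times d}$, and let
  $F$ be the distribution function of $S=X_1+\dots+X_d$. There are
  arrangements $A^\Pi$ and $A^{\Pi'}$ such that for all $t\in\R$
  $$F_\Pi(t)\leq F(t)+\delta\qquad\text{and}\qquad
  F_{\Pi'}(t)\geq F(t)-\delta.$$
\end{theorem}
\begin{proof}
  Put $q(x)=\min\{t:F(t)>x\}$. On an enlarged probability space we can
  write $S=q(U)$ with $U$ uniform on $[0,1)$. Let $q_i=q((i-1)/m)$ and
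  $I=\lfloor mU\rfloor+1$. Then $I$ is uniform on $[m]$ and
  $S\geq q_I$.

  Append the column $(-q_1,\dots,-q_m)^\top$ to $A$. The new matrix has
  $\nu_0^*=m$. By Theorem~\ref{thm:main} there is an arrangement of $A$
  whose $i$-th row sum is at least $q_i$ for all but at most $k$ indices
  $i$. Exactly $\lceil mF(t)\rceil$ of the $q_i$ are at most $t$. Hence
  $mF_\Pi(t)\leq mF(t)+1+k$. The second inequality follows by applying
  the first to $-A$ and taking one-sided limits.
\end{proof}

One cannot ask for $\Pi=\Pi'$. In Example~\ref{ex:stars} the function
$F$ jumps by $1$ at $0$, while every $F_\Pi$ jumps there by at most
$1/m$.

Let $\VaR_\alpha(F)=\inf\{t:F(t)\geq\alpha\}$, and let
$\overline{\VaR}_\alpha$ and $\underline{\VaR}_\alpha$ be its largest and
smallest value over the sums of all couplings of $A$.

\begin{corollary}\label{cor:var}
  For $\delta<\alpha<1-\delta$,
  \begin{align*}
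    \overline{\VaR}_{\alpha-\delta}
    &\leq\max_\Pi\VaR_\alpha(F_\Pi)\leq\overline{\VaR}_\alpha,\\
    \underline{\VaR}_{\alpha}
    &\leq\min_\Pi\VaR_\alpha(F_\Pi)\leq\underline{\VaR}_{\alpha+\delta}.
  \end{align*}
\end{corollary}
\begin{proof}
  If $F_\Pi\leq F+\delta$, then
  $\VaR_\alpha(F_\Pi)\geq\VaR_{\alpha-\delta}(F)$. If
  $F_{\Pi'}\geq F-\delta$, then
  $\VaR_\alpha(F_{\Pi'})\leq\VaR_{\alpha+\delta}(F)$. The other two
  inequalities hold because arrangements are couplings.
\end{proof}

For nonnegative entries there is also a two-sided statement, in the
Wasserstein distance. It shows how much of complete mixability passes
from the column distributions to the matrix.

\begin{corollary}\label{cor:wasserstein}
  In Theorem~\ref{thm:dominance}, let $A$ be nonnegative and $S\leq s$
  almost surely. Then $\int|F_\Pi-F|\,dt\leq2\delta s$. In particular,
  if a nonnegative matrix has a coupling with constant sum $s$, then
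  some arrangement satisfies
  $$\sum_{i=1}^m\Bigl|\sum_{j=1}^dA^\Pi_{ij}-s\Bigr|\leq2(k+1)s.$$
\end{corollary}
\begin{proof}
  The two distributions have the same mean, so $F_\Pi-F$ has integral
  zero. Its positive part is at most $\delta$ and vanishes outside
  $[0,s]$.
\end{proof}

\section{Other aggregation functions}
\label{sec:other}

Haus~\cite{haus} mentions the minimum, the maximum and the product as
other ways to aggregate a row. Their tail events reduce to sums, by
taking indicators or, for products of positive entries, logarithms. Our
proof gives more, because it does not need a common order on the cells
of a column.

Let $A^1,\dots,A^P\in\R^{m\times d}$ be rearranged by the same
permutations, and let $s_1,\dots,s_P\in\R$. Call a pattern good if, for
at least one $p$, its sum in $A^p$ is at least $s_p$. An example is the
event that one of $P$ portfolios of the same risks reaches its limit.
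Let $\nu$ be the largest number of disjoint good patterns, and define
$\nu^*$ by the linear program of Observation~\ref{obs:lp}.

\begin{theorem}\label{thm:types}
  In this setting $\nu\geq\nu^*-\Oh(P\log^{16}(2+\nu^*))$. For rational
  data this many disjoint good patterns can be found in expected
  polynomial time.
\end{theorem}
\begin{proof}
  In each step of Lemma~\ref{lem:list}, run the dynamic program for
  every $p$ and take the cheapest result. Give each pattern of a list
  one \emph{type} $p$ for which it is good, and read its entries from
  $A^p$.

  In Lemma~\ref{lem:columns}, choose donors within each type. The two
  patterns of a pair then have the same type, and their block is
  evaluated in that type. The rest of the proof is unchanged, and at
  most $2P\log(2n)$ patterns are lost.

  In Section~\ref{sec:halving}, apply Lemma~\ref{lem:classes} to each
  type separately. There are at most $N$ classes in all, so
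  Lemma~\ref{lem:trees} still holds. Use a separate copy of the first
  group of coordinates for each type, and plug pieces only into sockets
  of their own type. Lemma~\ref{lem:objects} is applied once, to all
  objects, with the same $\Delta$. We still have $y_r\leq\frac12$, while
  the bounds on $\sum_ry_r$ and on the number of patterns without a
  class are multiplied by $P$. So Proposition~\ref{prop:halving} holds
  with $P$ times the loss, and we conclude as in
  Theorem~\ref{thm:main}.
\end{proof}

The loss must grow linearly in $P$. In Example~\ref{ex:stars} take
$P=2m$, let $A^p$ be the indicator of the star of vertex $p$, and put
$s_p=d$. Then $\nu^*=m$ and $\nu=1$. Nor is there an analogue for the
intersection of two tail events, as the same example shows with the
matrices $A$ and $-A$ and threshold $0$.

\end{document}
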